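# Supply Chain Information Sharing without Losers: Platform Design under Market Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competing firms often refuse to join a platform that passes their demand signals to one another. We study whether a different disclosure rule can remove their objection. In the networked Cournot model with market shocks of Çelik, Çavdar and Pazour (2026), it can whenever there are at least three firms. For every network and all parameter values, we construct a platform that harms no firm and no market's consumers, and strictly benefits every firm that produces when it has no signal. The platform operates when all firms join, and it uses neither payments nor outside data. Unverifiable signals can be elicited truthfully in a single market with positive equilibrium quantities, and on nondegenerate networks when the shock is small. We then consider a single market with at least three firms, unrestricted quantities and general signals satisfying two regularity conditions, and determine exactly when some disclosure rule benefits all firms. None does if and only if the pooled demand forecast is an affine function of the no-sharing outputs, with coefficients satisfying explicit inequalities. If the forecast is not affine in these outputs, all firms and consumers can gain together.

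## 1 Introduction

A firm that detects a demand shock early holds information that would improve decisions across its supply chain. It also has a reason to keep quiet, because informed competitors expand exactly when it wants to expand. In the classical Cournot model with constant marginal costs, this second force prevails and firms do not share demand information (Clarke, 1983; Gal-Or, 1985; Li, 1985).

Çelik et al. (2026) examine the same tension on a network of firms and markets, where each firm detects an occasional shock with some probability. Their platform broadcasts every detection to all members. With two firms, they show that the higher-cost or better-informed firm can block the platform. With three firms, they find numerically that dense competition discourages participation. They leave open how to design a platform that attracts more firms, and how to deal with untruthful reports.

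We allow the platform to send private, randomized messages. Our starting point is a feature of their model: one detection proves that a shock has occurred, while further detections only show that the market will be crowded. The platform can therefore tell a firm something about demand while telling it nothing about any single rival's signal. The firm gains, and no rival has a reason to react.

This work makes three contributions.

First, in the shock model with at least three firms, secrecy is Pareto dominated on every network and for all parameter values (Proposition 1). Every firm that produces without a signal strictly gains, and so do consumers. Nonnegativity constraints are allowed to bind.

Second, the platform need not verify reports, either in a single market with positive quantities or on a nondegenerate network with a small shock (Proposition 2). In a large market with many identical firms, a truthful platform increases the profit due to information by a fixed fraction, whereas broadcasting reduces it (Proposition 3).

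Third, we identify the general principle. On networks with finitely many signals and positive quantities, it is enough that the pooled forecast is not additive in rivals' signals (Proposition 4). For a single market with at least three firms, unrestricted quantities and regular signals, we give a necessary and sufficient condition for mutual gains that covers all disclosure rules and needs no parametric distribution (Proposition 5). The classical negative conclusion survives only when an exact linear identity holds, and the Gaussian model builds this identity in.

Section 2 reviews the literature and Section 3 formulates the problem. Sections 4 and 5 analyze market shocks and general signals. Section 6 concludes. All proofs are in the appendices.

## 2 Literature Review

Related work falls into three groups, according to whether the disclosure rule is fixed, is designed, or must also elicit the signals.

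### 2.1 *Information Sharing under a Fixed Disclosure Rule*

The classical theory uses Gaussian signals or linear conditional expectations (Vives, 1984; Li, 1985; Raith, 1996). Kirby (1988) shows that sufficiently convex costs make pooling profitable, and Malueg and Tsutsui (1998) show that the duopoly conclusions can reverse under other distributions. Liu and Rahimian (2026) add privacy noise to a Gaussian platform. They find that noise alone does not make two symmetric firms share, but that it helps when the platform has data of its own. Our model is that of Çelik et al. (2026), who build on the network competition of Bimpikis et al. (2019).

### 2.2 *Information Sharing as a Design Problem*

Our platforms induce Bayes correlated equilibria. Bergemann and Morris (2013) study these for a Gaussian market with a continuum of firms, and determine when noisy private disclosure improves on secrecy. Theirs is the closest antecedent of Proposition 5. Eliaz and Forges (2015) show the value of informing duopolists asymmetrically. Smolin and Yamashita (2022) develop duality methods for information design in smooth games, and Miyashita and Ui (2023) treat the linear-quadratic Gaussian case. The sufficiency half of Proposition 5 is a dual certificate in this tradition. Its main content is the necessity half, which derives linearity instead of assuming it.

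Messages that are independent of each data point but informative about the whole data set are due to Rassouli et al. (2020). Kuwahara et al. (2026) use public messages of this kind to reproduce private communication in Bayesian games. We use them to remove the externality of information sharing.

### 2.3 *Sharing of Unverifiable Information*

Goltsman and Pavlov (2014) construct a Pareto-improving mediator for Cournot duopolists with private costs. Dai and Merotto (2026) characterize when mediation is informative in symmetric games with strategic complements and independent private values. Colin-Mourre et al. (2026) study strategyproof contracts when profits depend on amounts of data. Our firms instead hold correlated signals about common demand. As in Crémer and McLean (1988), correlation makes lies costly, but here the penalty is a rival's voluntary change in output rather than a payment.

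## 3 Problem Definition and Formulation

### 3.1 *Underlying Supply Chain Environment*

There are $n$ firms and a finite set $\mathcal M$ of markets. Firm $i$ serves a nonempty set $M_i\subseteq\mathcal M$ and chooses $q_i\in\mathbb R_+^{\mathcal M}$ supported on $M_i$. With $Q=\sum_iq_i$, the price in Market $j$ is $P_j=A_j-b_jQ_j$ and its consumer surplus is $b_jQ_j^2/2$. The firm's cost is $c_i(\sum_jq_{ij})^2$, where $b_j,c_i>0$. Its profit is therefore
$$
\pi_i=q_i^\top R_i-\tfrac12q_i^\top K_iq_i,\qquad R_i=A-B\sum_{k\ne i}q_k,\qquad K_i=2B+2c_i\mathbf 1\mathbf 1^\top,
$$
with $B=\operatorname{diag}(b_j)$. The intercept vector $A$ is random and square integrable, and Firm $i$ privately observes a signal $z_i$.

**The shock model.** The state $\theta$ equals $0$ with probability $1-\omega$ and equals $j\in\mathcal M$ with probability $\omega r_j$. The intercepts are $A_j=a_j+D\,\mathbf 1\{\theta=j\}$. Independently across firms given $\theta$, we have $z_i=\theta$ with probability $p_i$ and $z_i=0$ otherwise. Here $a_j,r_j,D>0$, $\sum_jr_j=1$ and $\omega,p_i\in(0,1)$.

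### 3.2 *Information-sharing Platform*

A *platform* is a rule, announced in advance, that maps the firms' reports to a lottery over private messages. It has no other information, makes no payments and cannot dictate quantities. Unless stated otherwise, signals are verifiable, so reports equal signals.

**Example.** *Take three firms, one market and $\omega=p_i=1/2$. Suppose Firm 1 has no signal. It assigns probability $1/3$ to a shock, and probability $1/6$ to any given rival having detected one. The platform tells it "high" or "low" as follows.*

| Rivals with a signal | Probability | Chance of "high" |
|---|---|---|
| none | $3/4$ | $4/9$ |
| exactly one | $1/6$ | $1$ |
| both | $1/12$ | $0$ |

*The probability of a shock becomes $11/27$ after "high" and $7/27$ after "low". After either message, each rival still has a signal with probability $1/6$. Firm 1 can thus follow demand more closely without correlating its adjustment with either rival's output.*

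### 3.3 *Firms' Quantity Decision*

For any given information, the Bayesian Nash equilibrium exists and is unique. Its optimality conditions are those for maximizing the strongly concave potential
$$
\mathbb E\Big[A^\top Q-\tfrac12Q^\top BQ-\tfrac12\sum_iq_i^\top(K_i-B)q_i\Big] \tag{1}
$$
over square-integrable strategies (Radner, 1962; Ui, 2009).

The *baseline* $\bar q_i(z_i)$ is the equilibrium without a platform. It is *interior* if every type of every firm supplies a positive quantity to each market that it serves.

A platform is *truthful* if honest reports, followed by the equilibrium quantities, remain an equilibrium when each firm may send any report after seeing its signal and then choose any quantities. This is communication equilibrium in the sense of Forges (1986).

Most of our platforms publicly draw one *recipient* uniformly at random and send a message only to it. Let $\bar q_i+\delta_i$ be the best response of recipient $i$ to its rivals' baseline strategies. We call the platform *neutral* if
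$$
\mathbb E[\delta_i\mid z_k]=0\qquad\text{for all firms } i,k. \tag{2}
$$
Under a neutral platform, the rivals do keep their baseline strategies. No type of any firm loses in expectation, and no market's consumers lose (Lemma 1).

### 3.4 *Platform Participation Decision*

Firms decide whether to join before observing their signals. The platform operates if all join, and otherwise the baseline is played. Firm $i$'s *participation gain* $\Delta_i$ is its expected profit with the platform minus its expected baseline profit. We write $\Delta_0$ for the corresponding change in total consumer surplus.

Full participation is an equilibrium when every firm has $\Delta_i\ge0$. If all these gains are positive, it is a strict equilibrium and joining is weakly dominant.

## 4 Equilibrium Analysis under Market Shocks

### 4.1 *Verifiable Signals*

Call Firm $i$ *active* if $\bar q_i(0)\ne0$, that is, if it produces something when it has no signal.

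**Proposition 1** (Participation on every network). *Consider the shock model.*

*(i) Let $n\ge3$. For every network and all parameter values, there is a neutral platform with $\Delta_0>0$, with $\Delta_i\ge0$ for all firms, and with $\Delta_i>0$ for all active firms. At least one firm is always active, and all are active when $D$ is sufficiently small.*

*(ii) Let $n=2$, with one market and an interior baseline. There is a neutral platform with $\Delta_0,\Delta_1,\Delta_2>0$.*

In part (i), a recipient without a signal is sent one bit. It responds by scaling its whole production plan up or down by a fixed percentage. Dense competition, high costs and superior information no longer give any firm a reason to object. Part (ii) removes both two-firm bottlenecks of Çelik et al. (2026) whenever the baseline is interior.

### 4.2 *Unverifiable Signals*

Under broadcasting, a firm that detects a shock is tempted to conceal it from its rivals. The platform in the example reverses this incentive. Concealment can turn two reports into one, and fabrication can turn no report into one. On balance, each lie makes the recipient produce more.

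Let $q^*$ be the equilibrium for $D=0$. Call the network *nondegenerate* if, whenever $j\in M_i$ and $q^*_{ij}=0$, Firm $i$'s marginal profit in Market $j$ at $q^*$ is strictly negative. This holds in particular when $q^*$ uses every firm–market link.

**Proposition 2** (Truthful reporting). *Consider the shock model with $n\ge3$. A neutral and truthful platform with $\Delta_0,\Delta_1,\dots,\Delta_n>0$ exists in each of the following cases:*

*(i) there is one market and the baseline is interior;*

*(ii) the network is nondegenerate and $D\le D_0$, where $D_0>0$ depends on the network and the other parameters.*

### 4.3 *Size of the Gains*

The general constructions may use weakly informative messages, so their gains can be small. This is not inherent in neutrality. Consider one market with identical firms, so that $c_i=c$ and $p_i=p$. Let $W_n$ be the *information rent*: total baseline profit minus the total profit that would be earned if no firm ever received a signal.

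**Proposition 3** (Gains in a large market). *Fix $b,c,p,\omega,D$. For each large $n$, let the intercept $a$ be sufficiently large. There are neutral and truthful platforms such that*
$$
\frac{\sum_{i=1}^n\Delta_i}{W_n}\longrightarrow\frac{b^2}{4(b+c)^2}\cdot\frac{1-p}{1-\omega p}.
$$
*The recipient obtains asymptotically the entire value of observing all rivals' signals while they play the baseline. Under broadcasting, the same ratio converges to $-(1-p)/(1-\omega p)$.*

The rule is simple. The platform usually tells the recipient how many rivals have detected the shock, and occasionally says only whether that number exceeds $(n-1)p$. For $p=0.25$, $\omega=0.1$ and $c/b=0.05$, it raises the limiting information rent by 17%. Broadcasting lowers the rent by 77%.

## 5 Equilibrium Analysis under General Signals

We now ask which feature of the shock model makes these gains possible. Signals are again verifiable, and $\hat A=\mathbb E[A\mid z]$ denotes the *pooled forecast*.

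### 5.1 *Networked Competition*

**Proposition 4** (Nonadditive forecasts). *Consider any network with finitely many signal values and an interior baseline. Suppose each Firm $i$ has a market $j\in M_i$ and a signal value $\zeta$ such that, conditional on $z_i=\zeta$, the forecast $\hat A_j$ is not of the form $\sum_{k\ne i}f_k(z_k)$. Then some neutral platform has $\Delta_0,\Delta_1,\dots,\Delta_n>0$.*

*The condition on forecasts holds whenever:*

- *$n\ge3$;*
- *$A$ takes two values, which differ in at least one market of each firm;*
- *the signals are informative, independent given $A$, and have full support in both states.*

The conclusion therefore survives false alarms and other noise about whether demand is high or low.

### 5.2 *A Single Market*

Here we follow the classical convention that quantities are real numbers. We allow $c_i\ge0$ and choose units so that $b=1$. Let $\bar Q=\sum_i\bar q_i$, and let $\phi=\hat A-\bar Q$ be the pooled forecast of the baseline price. Signals take values in standard Borel spaces and satisfy two regularity conditions.

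- **(R1)** The law of $z$ has the same null sets as the product of its marginals.
- **(R2)** $\operatorname{Var}(\phi\mid z_i)>0$ almost surely, for every $i$.

The first is a full-support condition. The second says that each firm could learn something about the price from the others.

**Proposition 5** (Characterization of mutually profitable sharing). *Let $n\ge3$ and assume (R1) and (R2).*

*(i) Some platform strictly benefits every firm and consumers, unless there are constants $\alpha_0,\dots,\alpha_n$ with*
$$
\hat A=\alpha_0+\sum_{i=1}^n\alpha_i\,\bar q_i(z_i)\quad\text{almost surely.} \tag{3}
$$

*(ii) No platform strictly benefits every firm if and only if (3) holds for some coefficients with $\alpha_1,\dots,\alpha_n\ge0$ for which*
$$
\Omega=\operatorname{diag}\big((1+2c_i)(1-\alpha_i/2)\big)+\mathbf 1\mathbf 1^\top
$$
*is positive semidefinite.*

The condition can be checked from the baseline alone. Suppose, for instance, that costs are zero and each firm sees a Gaussian intercept plus independent Gaussian noise of equal variance. If two signals have correlation $\varrho$, then (3) holds with $\alpha_i=1+1/(1+(n-1)\varrho)\le2$. No disclosure rule benefits all firms in that model.

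This conclusion is fragile. Identity (3) forces the pooled forecast to be exactly additive in the signals. Under (R1) and (R2), any departure from additivity, however slight, allows all firms and consumers to gain.

## 6 Summary

We have studied information sharing among competitors when the platform chooses what to disclose. In the shock model with at least three firms, every network admits a platform that harms nobody and strictly benefits consumers and all active firms. In a single market with at least three firms, unrestricted quantities and regular signals, the only obstacle to mutual gains is the affine condition of Proposition 5.

Three questions remain. We obtain truthful reporting on general networks only for small shocks. We do not identify the platform with the largest gains. Finally, our platforms operate only under full participation, and designs for partial membership would have to account for the reactions of outsiders.

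## Appendix A: Neutral Platforms

From now on, $R_i$ is evaluated at the rivals' baseline strategies. Let $\beta_i(r)$ be the maximizer and $V_i(r)$ the maximum of $q^\top r-\frac12q^\top K_iq$ over Firm $i$'s feasible quantities. The function $V_i$ is convex and nondecreasing, with Lipschitz gradient $\beta_i$.

For a binary message $s$, we repeatedly use the following identity, conditionally on the recipient's type:
$$
\mathbb E[X\mid s]=\mathbb EX+(s-\mathbb Es)\frac{\operatorname{Cov}(s,X)}{\operatorname{Var}s}. \tag{4}
$$

**Lemma 1.** *Under a neutral platform, recipient $i$ produces $\bar q_i+\delta_i$ in equilibrium, and its rivals play the baseline. No type loses, and $\Delta_i>0$ if $\delta_i\not\equiv0$. Expected consumer surplus in Market $j$ rises by $\frac{b_j}{2n}\sum_i\mathbb E\delta_{ij}^2$.*

*Proof.* A rival $k$'s best response and profit depend only on the conditional mean of its residual intercept given $z_k$. By (2), this mean is unchanged. The recipient could ignore the message, so by strict concavity it strictly gains whenever it changes its quantities. Finally, $\bar Q_j$ is a sum of functions of single signals, so (2) gives $\mathbb E[\bar Q_j\delta_{ij}]=0$. Expanding $(\bar Q_j+\delta_{ij})^2$ proves the last claim. ∎

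The rest of this appendix concerns the shock model. Put $\mu_{ij}=\Pr(\theta=j\mid z_i=0)$ for $j\in\{0\}\cup\mathcal M$. A profile of the rivals' reports is *lone* if exactly one report is nonzero, and *conflicting* if two different markets are reported.

**Lemma 2.** *Let $n\ge3$, fix $i$, and take $t_j>0$ and $\gamma_j\in[0,t_j]$ for $j\in\mathcal M$. There is a function $h$ of the rivals' reports, continuous in $(t,\gamma)$, that is positive on lone profiles and zero on conflicting profiles, and satisfies*
$$
\mathbb E[h\mid z_i=0]=0,\qquad \mathbb E[h\mid\theta=j]=t_j,\qquad \mathbb E[h\mid z_k=j]=\gamma_j\quad(k\ne i,\ j\in\mathcal M).
$$

*Proof.* Let $\rho(S)>0$ be the probability, given a shock, that the set of rivals detecting it is $S$. Define
$$
\nu(S)=\frac2{n-1}\ \text{ if }|S|=1,\qquad \nu(S)=-\binom{n-1}2^{-1}\ \text{ if }|S|=2,
$$
and $\nu(S)=0$ otherwise. Then $\sum_S\nu(S)=1$, and $\sum_{S\ni k}\nu(S)=0$ for every rival $k$. Put
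$$
h_0=-\sum_{j\in\mathcal M}\frac{\mu_{ij}t_j}{\mu_{i0}}<0,\qquad \tau_j=t_j-\gamma_j(1-\rho(\emptyset))-\rho(\emptyset)h_0>0.
$$
Let $h=h_0$ if all rivals report $0$, and $h=0$ on conflicting profiles. If a nonempty set $S$ reports $j$ and the others report $0$, let $h=\gamma_j+\tau_j\nu(S)/\rho(S)$.

The two sums of $\nu$ give the second and third identities. The first follows because $\mathbb E[h\mid z_i=0]=\mu_{i0}h_0+\sum_j\mu_{ij}t_j$. ∎

**One market.** Write $\theta,z_i\in\{0,1\}$ and $\mu_i=\mu_{i1}$, and set
$$
\kappa_i=2(b+c_i),\qquad x_i=\bar q_i(1)-\bar q_i(0),\qquad Y_i=b\sum_{k\ne i}p_kx_k.
$$
Then $R_i=\text{const}+D\theta-b\sum_{k\ne i}x_kz_k$. At an interior baseline, subtracting the two first-order conditions of Firm $i$ gives
$$
\kappa_ix_i=(1-\mu_i)(D-Y_i). \tag{5}
$$
Equivalently, $\big(\kappa_i/(1-\mu_i)-bp_i\big)x_i=D-b\sum_kp_kx_k$. The coefficient on the left is positive, so every $x_i$ has the sign of the right side. If all $x_i$ were nonpositive, the right side would be positive, a contradiction. Hence
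$$
x_i>0\qquad\text{and}\qquad 0<Y_i<D. \tag{6}
$$

**Lemma 3.** *Consider a neutral platform in one market, with positive quantities both with and without it. Suppose the recipient's message does not depend on its own report. Suppose also that $\delta_i$ has nonnegative mean given $z_i=0$ and any lone profile. Then the platform is truthful.*

*Proof.* The recipient's report has no effect, so consider a rival $k$ of recipient $i$. Since $V_k$ is nondecreasing, it suffices to show that $\delta_i$ has nonnegative mean after either lie.

We have $\kappa_i\delta_i=\mathbb E[R_i\mid z_i,\text{message}]-\mathbb E[R_i\mid z_i]$. Together with (2), this gives
$$
0\le\kappa_i\mathbb E\delta_i^2=\mathbb E[\delta_iR_i]=D\,\mathbb E[\delta_i\theta]=D\,\mathbb E[\delta_i\theta(1-z_k)].
$$
If $k$ conceals a signal, the mean of $\delta_i$ is $\mathbb E[\delta_i\mid\theta=1,z_k=0]$, which is therefore nonnegative.

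If $k$ fabricates a signal, the mean of $\delta_i$ in state $\theta=1$ is $\mathbb E[\delta_i\mid z_k=1]=0$. In state $\theta=0$, we have $z_i=0$ and the reported profile is lone, so the mean is nonnegative. ∎

## Appendix B: Proofs for Market Shocks

### Proof of Proposition 1

**(i)** An inactive recipient gets no message. For an active recipient $i$, every entry of $K_i\bar q_i(0)$ is positive. Let $h_i$ be the function of Lemma 2 for
$$
t_j=\frac{(K_i\bar q_i(0))_j}{\mu_{ij}},\qquad\gamma_j=0.
$$
Choose $\varepsilon>0$ with $\varepsilon|h_i|<1$ and $\varepsilon D<1$. If the recipient reports $0$, send it $s\in\{-1,1\}$ with mean $\varepsilon h_i$ given the reports. Otherwise send nothing.

By conditional independence, $\mathbb E[h_i\mid z_i=0,z_k=j]=\gamma_j=0$ for $j\in\mathcal M$. Since $\mathbb E[h_i\mid z_i=0]=0$, the same holds for $z_k=0$. Thus
$$
\mathbb E[h_i\mid z_i=0,z_k]=0\qquad(k\ne i). \tag{7}
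$$
Given $z_i=0$, the message is therefore a fair coin, and
$$
\mathbb E[h_iR_i\mid z_i=0]=\mathbb E[h_iA\mid z_i=0]=DK_i\bar q_i(0).
$$
By (4), the message shifts the mean of $R_i$ by $s\varepsilon DK_i\bar q_i(0)$.

The plan $(1+s\varepsilon D)\bar q_i(0)$ then has the same support and the same vector of expected marginal profits as the baseline plan had. It therefore satisfies the Karush–Kuhn–Tucker conditions, and
$$
\delta_i=\mathbf 1\{z_i=0\}\,s\,\varepsilon D\,\bar q_i(0).
$$
Equation (7) gives neutrality, and Lemma 1 gives the stated gains.

*Some firm is active.* Suppose none is. We claim that $\mathbb E[P_j\mid\theta]>0$ for every market and state. If nobody supplies Market $j$ in a given state, then $P_j=A_j>0$. Otherwise the state is some $j'\neq0$ and some $k$ has $\bar q_{kj}(j')>0$. Its first-order condition gives $\mathbb E[P_j\mid z_k=j']>0$. Because $k$ produces nothing without a signal, $\mathbb E[P_j\mid\theta=j']$ is at least as large. This proves the claim.

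Now $R_{ij}\ge P_j$, and $R_i$ is independent of $z_i$ given $\theta$. Hence $\mathbb E[R_{ij}\mid z_i=0]>0$, and producing nothing is not optimal. This is a contradiction.

*All firms are active for small $D$.* Every price at $q^*$ is positive, either by a supplier's first-order condition or because it equals $a_j$. Marginal cost vanishes at zero output, so $q_i^*\ne0$ for all $i$. The potential (1) is strongly concave and $D$ enters only its linear term. Therefore
$$
\bar q_i(z_i)=q_i^*+O(D). \tag{8}
$$

**(ii)** Let $i$ be the recipient and $k$ its rival. For $\zeta\in\{0,1\}$, put $v_\zeta=\operatorname{Var}(z_k\mid z_i=\zeta)>0$ and
$$
\sigma_\zeta=\mathbb E[R_i\mid z_i=\zeta,z_k=1]-\mathbb E[R_i\mid z_i=\zeta,z_k=0].
$$
By (5) and (6), $\sigma_1=-bx_k<0$, while
$$
\sigma_0=D\Pr(\theta=0\mid z=0)-bx_k\ge(1-\mu_k)D-bx_k>(\kappa_k-b)x_k>0.
$$
We can thus choose $g_0,g_1>0$ with $\sum_\zeta\Pr(z_i=\zeta)\,g_\zeta^2\sigma_\zeta v_\zeta^2=0$.

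Send type $\zeta$ a message $s=\pm1$ with mean $\varepsilon g_\zeta(z_k-\mathbb E[z_k\mid z_i=\zeta])$. For small $\varepsilon$, quantities stay positive, and (4) gives $\kappa_i\delta_i=\varepsilon g_\zeta\sigma_\zeta v_\zeta s\ne0$. Then $\mathbb E[\delta_i\mid z_i]=0$, and the choice of $g$ gives $\mathbb E[\delta_iz_k]=0$. The platform is neutral, and Lemma 1 applies. ∎

### Proof of Proposition 2

**(i)** For recipient $i$, take $h$ from Lemma 2 with $t=1$ and $\gamma\in[0,1]$. Whatever $i$ reports, send it $s=\pm1$ with mean $\varepsilon h$. Choose $\varepsilon$ small enough that, for all $\gamma$, this is a valid message and quantities stay positive.

Given $z_i=0$, the message has mean $0$ and covariance $\varepsilon\mu_i(D-\gamma Y_i)$ with $R_i$. Given $z_i=1$, it has mean $\varepsilon$ and covariance $\varepsilon(1-\gamma)Y_i$. By (4),
$$
\kappa_i\delta_i=\begin{cases}\varepsilon\mu_i(D-\gamma Y_i)\,s,&z_i=0,\\[2pt] \varepsilon(1-\gamma)Y_i\,(s-\varepsilon)/(1-\varepsilon^2),&z_i=1.\end{cases}
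$$
Hence $\mathbb E[\delta_i\mid z_i]=0$ and, for every $k\ne i$,
$$
\frac{\kappa_i}{\varepsilon^2}\,\mathbb E[\delta_i\mid z_k=1]=(1-p_i)\mu_i\gamma(D-\gamma Y_i)-\frac{p_i(1-\gamma)^2Y_i}{1-\varepsilon^2}.
$$
The right side does not depend on $k$. By (6), it is negative at $\gamma=0$ and positive at $\gamma=1$. Choose $\gamma$ to be a root. Since $\mathbb E\delta_i=0$, the platform is neutral.

Finally, $D-\gamma Y_i>0$, and $h>0$ on lone profiles. Lemmas 1 and 3 complete the proof.

**(ii)** Use the platform of Proposition 1(i). By (8), for small $D$ all firms are active, each $h_i$ converges as $D\to0$, and $\varepsilon$ can be fixed independently of $D$. Suppose Firm $k$ has type $z_k$ and reports $\hat z_k\ne z_k$.

*Another firm $i$ is the recipient.* Let
$$
m_i=\mathbb E\big[\mathbf 1\{z_i=0\}\,h_i(\hat z_k,z_{-ik})\mid z_k\big].
$$
We claim that $m_i>0$.

- If $z_k=j$ and $\hat z_k=0$, then Lemma 2 gives $m_i=(1-p_i)t_j/(1-p_k)>0$.
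- If $\hat z_k=j\neq0$, then state $j$ contributes a multiple of $\gamma_j=0$. In every other state the reported profile is lone or conflicting. With positive probability it is lone and $z_i=0$.

The same argument applies to the limit of $h_i$, so $m_i$ is bounded away from zero as $D\to0$.

The lie changes the mean of $k$'s residual intercept from $r=\mathbb E[R_k\mid z_k]$ to $r'=r-\varepsilon^2Dm_iB\bar q_i(0)$. Even after reoptimizing, the firm loses
$$
V_k(r)-V_k(r')\ge\beta_k(r')^\top(r-r')=\varepsilon^2Dm_i\big(q_k^{*\top}Bq_i^*+o(1)\big). \tag{9}
$$
The loss is always nonnegative because $r'\le r$.

*Firm $k$ is the recipient.* Its rivals play the baseline, so a lie can help only by providing information. This happens only if $k$ has a signal and reports $0$. By (8), $R_k-r=O(D)$ in every realization. Since $V_k$ has a Lipschitz gradient, any information is worth at most $O(D^2)$.

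*Comparison.* If $q_k^{*\top}Bq_i^*>0$ for some $i\ne k$, the loss (9) is of order $D$ and dominates for small $D$.

Otherwise, $k$ is the only supplier at $q^*$ in each market of the set $T=\{j:q^*_{kj}>0\}$. By nondegeneracy and (8), for small $D$ no type of any rival supplies $T$, and $k$ supplies only $T$ whatever it learns. On $T$ we have $R_{kj}=A_j$, which a firm with a signal already knows. The information is then worthless.

In either case the lie is unprofitable. There are finitely many firms and lies, so a single $D_0$ works for all of them. ∎

### Proof of Proposition 3

Let $m=n-1$, $N=\sum_{k\ne i}z_k$ and $\xi=N-mp\theta$, and drop firm subscripts on the parameters. By (5),
$$
x=\frac{(1-\mu)D}{\kappa+(1-\mu)bmp}\sim\frac D{bnp},\qquad R_i=\text{const}+\frac{\kappa x}{1-\mu}\,\theta-bx\xi .
$$
Neither $x$ nor the adjustments below depend on $a$, while baseline quantities grow without bound in $a$. For large $a$, all quantities are therefore positive.

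*Rule 1: reveal $N$.* Here $\kappa\delta_i=\mathbb E[R_i\mid z]-\mathbb E[R_i\mid z_i]$. The difference $R_i-\mathbb E[R_i\mid z]=D(\theta-\mathbb E[\theta\mid z])$ has second moment at most $D^2(1-p)^n$. Also, $\mathbb E[\xi\mid z_i]=0$ and $\mathbb E\xi^2=\omega mp(1-p)$. Thus $\kappa\delta_i=-bx\xi+O(1/n)$ in $L^2$, and the value of observing all signals is
$$
\frac\kappa2\,\mathbb E\delta_i^2\sim\frac{\omega(1-p)D^2}{2\kappa np}. \tag{10}
$$
Using $\mathbb E[\xi\mid z_k=1]=1-p$, we also obtain
$$
\mathbb E[\delta_i\mid z_k=1]=(1-p)(1-b/\kappa)\,x,
$$
which is positive and of order $1/n$.

*Rule 2: reveal $s=\mathbf 1\{N\le mp\}$.* We have
$$
\operatorname{Cov}(s,R_i\mid z_i)=bx\Pr(\theta=1\mid z_i)\,\mathbb E[(mp-N)^+\mid\theta=1]+O(1/n).
$$
By the central limit theorem, $\sqrt n$ times this covariance has a positive limit for each type. Moreover, $\mathbb E[s\mid z_i=1]$ and $\mathbb E[s\mid z_k=1]$ tend to $1/2$, while $\mathbb E[s\mid z_i=0]\to1-\mu/2\in(1/2,1)$. By (4), $\sqrt n\,\mathbb E[\delta_i\mid z_k=1]$ has a negative limit.

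*The platform.* Randomize between the two rules, and tell only the recipient which is used. A probability of order $n^{-1/2}$ on Rule 2 makes $\mathbb E[\delta_i\mid z_k=1]=0$, simultaneously for all $k$ by symmetry. The platform is then neutral.

For large $n$, a lone report gives a recipient of type $0$ a positive adjustment under both rules. Under Rule 1 we have $\kappa\delta_i=\kappa x+bx(mp-1)$, and under Rule 2 we have $s=1$. By Lemma 3, the platform is truthful. The total gain equals the recipient's expected gain, which is asymptotic to (10).

*The ratios.* In an interior equilibrium a firm earns $\frac\kappa2\mathbb Eq_i^2$, and $\mathbb Eq_i$ does not depend on the information. Hence
$$
W_n=\frac{n\kappa}2\,\omega p(1-\omega p)x^2\sim\frac{\kappa\omega(1-\omega p)D^2}{2b^2np}.
$$
Dividing (10) by this expression gives the first limit.

Under broadcasting, $q_i=\hat A/(\kappa+mb)$, so the rent is asymptotic to $\kappa\omega(1-\omega)D^2/(2b^2n)$. Its ratio to $W_n$ tends to $p(1-\omega)/(1-\omega p)$. Subtracting one gives the second limit. ∎

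## Appendix C: Proofs for General Signals

### Proof of Proposition 4

Work conditionally on $z_i=\zeta$. Let $h\ne0$ be the residual from the least-squares projection of $\hat A_j$ onto the functions $\sum_{k\ne i}f_k(z_k)$. Then $\mathbb E[h\mid z_k]=0$ for every $k\neq i$. Hence the vector $g=\mathbb E[hR_i]=\mathbb E[hA]$ has $g_j=\mathbb Eh^2>0$.

Send type $\zeta$ of recipient $i$ a message $s=\pm1$ with mean $\varepsilon h$, and send the other types nothing. Restrict $K_i$ and $g$ to $M_i$. For small $\varepsilon$ the response stays interior, so $\delta_i=s\varepsilon K_i^{-1}g\ne0$ for type $\zeta$. The platform is neutral, and Lemma 1 applies.

With two states, choose $j\in M_i$ where the states differ. Then $\hat A_j$ is a nonconstant affine function of $F(o)=1/(1+o)$, where $o$ is the posterior odds. Choose two rivals and two signal values for each, such that switching values multiplies the odds by $\ell>1$ and $\ell'>1$, respectively. Additivity would require the following mixed difference to vanish:
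$$
F(o)-F(o\ell)-F(o\ell')+F(o\ell\ell')=\frac{o(\ell-1)(\ell'-1)(o^2\ell\ell'-1)}{(1+o)(1+o\ell)(1+o\ell')(1+o\ell\ell')}.
$$
It vanishes for only one $o>0$. Firm $i$'s own signal yields at least two values of $o$, so additivity fails for some $\zeta$. ∎

### Proof of Proposition 5

Put $d_i=1+2c_i$ and $\kappa_i=d_i+1$. Under any platform, equilibrium is characterized by
$$
\mathbb E[A-Q-d_iq_i\mid\text{Firm } i\text{'s information}]=0, \tag{11}
$$
and Firm $i$ earns $\frac{\kappa_i}2\mathbb Eq_i^2$. Messages are independent of $A$ given $z$, so $A$ may be replaced by $\hat A$ in (11). At the baseline, $\mathbb E[\phi\mid z_i]=d_i\bar q_i$.

**Step 1: The condition in (ii) is sufficient.** Take any platform, and put $\delta_i=q_i-\bar q_i$ and $\delta_\Sigma=\sum_i\delta_i$. By (11), $\mathbb E[d_i\delta_i+\delta_\Sigma\mid z_i]=0$ for all $i$. This implies
$$
\mathbb E\delta_i=0,\qquad\mathbb E[\bar q_i\delta_\Sigma]=-d_i\,\mathbb E[\bar q_i\delta_i]. \tag{12}
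$$
Multiplying (11) by $\delta_i$, taking expectations and summing gives
$$
\mathbb E[\phi\,\delta_\Sigma]-\sum_id_i\mathbb E[\bar q_i\delta_i]=\sum_id_i\mathbb E\delta_i^2+\mathbb E\delta_\Sigma^2.
$$
By (3), $\phi=\alpha_0+\sum_i(\alpha_i-1)\bar q_i$. By (12), the left side then equals $-\sum_i\alpha_id_i\mathbb E[\bar q_i\delta_i]$. Since $\Delta_i=\kappa_i\big(\mathbb E[\bar q_i\delta_i]+\frac12\mathbb E\delta_i^2\big)$, we obtain
$$
\sum_{i=1}^n\frac{\alpha_id_i}{\kappa_i}\,\Delta_i=-\mathbb E[\delta^\top\Omega\,\delta]\le0.
$$
The weights are nonnegative. They are not all zero, since a constant $\hat A$ would make $\phi$ constant and violate (R2). Thus not all firms strictly gain.

**Step 2: Welfare weights.** We now prove (i) and the necessity in (ii). The set of attainable vectors $(\Delta_0,\dots,\Delta_n)$ contains $0$. It is convex, because a platform may publicly randomize between rules.

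Suppose no platform strictly benefits all firms and consumers. Separating this set from the open positive orthant gives a nonzero $w=(w_0,\dots,w_n)\ge0$ with
$$
\sum_{i=0}^nw_i\Delta_i\le0\quad\text{for every platform.} \tag{13}
$$
If no platform strictly benefits all firms, the same argument in $\mathbb R^n$ gives (13) with $w_0=0$.

**Step 3: Weakly informative platforms.** On the Hilbert space $\prod_iL^2(z_i)$, define
$$
(\mathcal Hv)_i=d_iv_i+\mathbb E\Big[\sum_kv_k\,\Big|\,z_i\Big].
$$
This operator is bounded and self-adjoint. It satisfies $\langle v,\mathcal Hv\rangle=\sum_id_i\mathbb Ev_i^2+\mathbb E(\sum_iv_i)^2\ge\|v\|^2$, so it is invertible, as is its compression to any subset of the firms.

Fix a set $J$ of firms and bounded functions $h_i(z)$, $i\in J$, with $\mathbb E[h_i\mid z_i]=0$. Draw a single $U$ uniformly from $[-1,1]$. Send Firm $i\in J$ the message $s_i=1$ if $U\le\varepsilon h_i(z)$, and $s_i=-1$ otherwise. For small $\varepsilon>0$,
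$$
\mathbb E[s_i\mid z]=\varepsilon h_i,\qquad\mathbb E[s_is_k\mid z]=1-\varepsilon|h_i-h_k|.
$$
In particular, $s_i$ is a fair coin given $z_i$.

Write the equilibrium as $q_i=\bar q_i+y_i(z_i)+s_iv_i(z_i)$, with $v_i=0$ outside $J$. Conditioning (11) on $z_i$, first as it stands and then after multiplying by $s_i$, gives
$$
(\mathcal Hy)_i=-\varepsilon\,\mathbb E\Big[\sum_{k\in J}h_kv_k\,\Big|\,z_i\Big]\qquad\text{for all } i,
$$
$$
(\mathcal Hv)_i=\varepsilon\,\mathbb E\Big[h_i\Big(\phi-\sum_ky_k\Big)+\sum_{k\in J}|h_i-h_k|v_k\,\Big|\,z_i\Big]\qquad\text{for } i\in J.
$$
Hence $\|y\|\le C\varepsilon\|v\|$ and $\|v\|\le C\varepsilon(1+\|v\|+\|y\|)$ for a constant $C$. It follows that $v=\varepsilon\hat v+O(\varepsilon^2)$ and $y=\varepsilon^2\hat y+O(\varepsilon^3)$, where $\hat v$ vanishes outside $J$ and
$$
(\mathcal H\hat v)_i=\mathbb E[h_i\phi\mid z_i]\ \ (i\in J),\qquad(\mathcal H\hat y)_i=-\mathbb E[G\mid z_i],\qquad G=\sum_{k\in J}h_k\hat v_k.
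$$
Expanding profits and consumer surplus gives, up to $O(\varepsilon^3)$,
$$
\Delta_i=\varepsilon^2\kappa_i\Big(\mathbb E[\bar q_i\hat y_i]+\tfrac12\mathbb E\hat v_i^2\Big),\qquad
\Delta_0=\varepsilon^2\Big(\mathbb E\Big[\bar Q\Big(G+\sum_k\hat y_k\Big)\Big]+\tfrac12\mathbb E\Big(\sum_k\hat v_k\Big)^2\Big).
$$

Define $\lambda$ and $\Lambda$, which do not depend on $J$ or $h$, by
$$
(\mathcal H\lambda)_i=w_i\kappa_i\bar q_i+w_0\mathbb E[\bar Q\mid z_i],\qquad\Lambda=\sum_i(\lambda_i-w_0\bar q_i). \tag{14}
$$
After division by $\varepsilon^2$, the terms of (13) that involve $\hat y$ sum to $\langle\mathcal H\lambda,\hat y\rangle=\langle\lambda,\mathcal H\hat y\rangle=-\mathbb E[G\sum_i\lambda_i]$. Letting $\varepsilon\to0$ yields
$$
\frac12\sum_iw_i\kappa_i\mathbb E\hat v_i^2+\frac{w_0}2\,\mathbb E\Big(\sum_i\hat v_i\Big)^2\le\mathbb E[G\Lambda]. \tag{15}
$$

**Step 4: One recipient.** Take $J=\{i\}$, and write $\operatorname{Cov}_i$ for covariance given $z_i$. Then $\hat v_i=\operatorname{Cov}_i(h,\phi)/\kappa_i$. Put $\eta_i=(w_i\kappa_i+w_0)/(2\kappa_i)$.

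We may multiply $h$ by the indicator of any event determined by $z_i$. Hence (15) implies
$$
\eta_i\operatorname{Cov}_i(h,\phi)^2\le\operatorname{Cov}_i(h,\phi)\operatorname{Cov}_i(h,\Lambda)\quad\text{almost surely.} \tag{16}
$$
Centering $h$ does not affect (16). By truncation and conditional dominated convergence, it holds for every square-integrable $h(z)$.

Let $S_{\phi\phi}$, $S_{\phi\Lambda}$ and $S_{\Lambda\Lambda}$ be the entries of the conditional covariance matrix of $(\phi,\Lambda)$. By (R2), $S_{\phi\phi}>0$. Taking $h=\phi$ gives
$$
u_i(z_i):=S_{\phi\Lambda}/S_{\phi\phi}\ge\eta_i.
$$
Taking $h=t\phi-\Lambda$ gives
$$
(tS_{\phi\phi}-S_{\phi\Lambda})(tS_{\phi\Lambda}-S_{\Lambda\Lambda})\ge0,
$$
almost surely for all rational $t$, and hence for all real $t$. The first factor changes sign at $t=u_i$, so the second vanishes there. Thus $S_{\phi\Lambda}^2=S_{\phi\phi}S_{\Lambda\Lambda}$, which is equality in the Cauchy–Schwarz inequality. Consequently,
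$$
\Lambda-u_i(z_i)\,\phi\ \text{ is a function of } z_i\text{ alone.} \tag{17}
$$

**Step 5: Three firms force an affine forecast.** Some $\eta_i$ is positive, so (17) and (R2) show that $\Lambda$ is not constant. Therefore one of its summands $\lambda_l-w_0\bar q_l$, a function of $z_l$, is not constant.

By (R1), almost sure identities also hold under the product measure, so Fubini's theorem lets us vary $z_l$ while fixing the other signals. For $i\ne l$, this shows that $u_i>0$ almost surely. Indeed, where $u_i=0$, (17) would say that $\Lambda$ does not vary with $z_l$.

Since $n\ge3$, there are distinct $i,k\ne l$. For suitable functions $g_i$ and $g_k$, (17) gives
$$
\phi=\frac{\Lambda}{u_i(z_i)}+g_i(z_i)=\frac{\Lambda}{u_k(z_k)}+g_k(z_k).
$$
Varying $z_l$ shows that $u_i(z_i)=u_k(z_k)$ almost everywhere under the product measure. Both therefore equal a constant $u>0$. Then $g_i(z_i)=g_k(z_k)$ is constant as well, and
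$$
\Lambda=u\phi+\text{const}. \tag{18}
$$

Equation (14) can be written as $d_i\lambda_i+\mathbb E[\Lambda\mid z_i]=w_i\kappa_i\bar q_i$. Using (18) and $\mathbb E[\phi\mid z_i]=d_i\bar q_i$, we get
$$
\lambda_i=(w_i\kappa_i/d_i-u)\,\bar q_i+\text{const}.
$$
Substituting this into (18), with $\phi=\hat A-\bar Q$, gives (3) with
$$
\alpha_i=\frac{w_i\kappa_i/d_i-w_0}{u}.
$$
This proves (i).

**Step 6: The matrix condition.** Suppose no platform strictly benefits all firms, and take $w_0=0$. Then $\alpha_i\ge0$ and $w_i\kappa_i=u\alpha_id_i$.

Let $J$ contain all firms. Since $\mathbb EG=0$, equation (18) gives $\mathbb E[G\Lambda]=u\,\mathbb E[G\phi]=u\langle\hat v,\mathcal H\hat v\rangle$. Inequality (15) becomes
$$
\frac12\sum_i\alpha_id_i\,\mathbb E\hat v_i^2\le\langle\hat v,\mathcal H\hat v\rangle. \tag{19}
$$

As $h_i$ varies, the functions $\mathbb E[h_i\phi\mid z_i]$ form a dense subspace of $L^2(z_i)$. Indeed, a function $g(z_i)$ orthogonal to all of them satisfies $g\cdot(\phi-\mathbb E[\phi\mid z_i])=0$, so $g=0$ by (R2). Since $\mathcal H$ is invertible, the attainable $\hat v$ are dense, and (19) extends to all $\hat v$ by continuity.

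For a constant vector $\hat v\in\mathbb R^n$, inequality (19) reads $\hat v^\top\Omega\,\hat v\ge0$. This proves the necessity in (ii). ∎
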